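# $L^1$-Approximation by Splines: The Asymptotic Threshold for Small Support

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\alpha^*(M)$ be the largest $\alpha$ such that zero is a best $L^1$-approximant from $M$ to every function supported on a set of measure $\alpha$. For the space $\mathcal S_{n,r}$ of splines of degree $n$ with $r$ equally spaced simple knots in $(0,1)$, we prove that
$$\alpha^*(\mathcal S_{n,r})=\frac{\pi^2+o(1)}{4n(n+2r\ln n)},\qquad n\to\infty,$$
uniformly in $r\ge0$. A similar formula holds for simple knots of bounded mesh ratio. For the same spaces we find, as $n\to\infty$, the asymptotically exact constants in the $L^p$–$L^q$ Markov–Nikolskii inequalities, for derivatives of any fixed order and $1\le p\le q\le\infty$.

**Keywords** $L^1$-approximation · Splines · Small support · Markov–Nikolskii inequalities · Entire functions

**Mathematics Subject Classification** 41A15 · 41A17 · 41A44

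## 1 Introduction

Benyamini, Kroó, Pinkus [3] introduced the parameter $\alpha^*(M)$ and estimated it for many classical subspaces. For trigonometric polynomials in one variable, and for algebraic polynomials on an interval, their lower and upper bounds have the same order. For splines they obtained [3, Example 10]
$$\frac1{2(r+1)(n+1)^2}\le\alpha^*(\mathcal S_{n,r})\le\frac1{n+r+2}.\tag{1}$$
When $r$ is large, the two sides differ by a factor of about $2n^2$. The trigonometric problem has since been solved exactly, see Malykhin, Ryutin [11] and Areshidze [2]. We know of no improvement of (1).

We show that, as $n\to\infty$ and uniformly in $r$,
$$\alpha^*(\mathcal S_{n,r})\sim\frac{\pi^2}{4n(n+2r\ln n)}.\tag{2}$$
Thus, if also $r/n\to\infty$, the lower bound in (1) can be raised by the factor $(\pi^2/4+o(1))\,n/\ln n$, and by no more. The reason is that, after rescaling near an endpoint, these splines have the same limit as the polynomials of degree about $\sqrt{n(n+2r\ln n)}$. This fact also determines the constants in the Markov and Nikolskii inequalities.

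The results are stated in Sect. 2, for simple knots of bounded mesh ratio. In Sect. 3 we study the limit space. Section 4 contains the two main lemmas, which pass from splines to rational functions and back with no asymptotic loss. The theorems are proved in Sect. 5, and Sect. 6 gives examples.

## 2 $\alpha^*(M)$ for Spline Spaces

Splines are real-valued, and $|N|$ is the Lebesgue measure of $N$. Following [3], set
$$|||f|||_\alpha:=\sup_{|N|\le\alpha}\int_N|f|,\qquad R_\alpha(M):=\sup_{0\ne f\in M}\frac{|||f|||_\alpha}{\|f\|_1},\qquad \alpha^*(M):=\sup\Big\{\alpha:R_\alpha(M)\le\frac12\Big\}.$$
By [3, Corollary 5], $R_\alpha(M)\le1/2$ exactly when zero is a best $L^1$-approximant from $M$ to all functions supported on sets of measure at most $\alpha$.

For a partition $\Delta:0=t_0<t_1<\dots<t_{r+1}=1$, let $\mathcal S_n(\Delta)$ consist of the $C^{n-1}$ functions on $[0,1]$ that are polynomials of degree at most $n$ on each $[t_j,t_{j+1}]$. Let $h$ be the length of the shortest of these intervals. The *mesh ratio* is the length of the longest divided by $h$. Put $t_j:=1$ for all $j>r$ and, for $n\ge2$,
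$$m:=\lfloor n/2\rfloor,\qquad K_0:=2n\sum_{j=1}^m\frac1{t_j}.$$
Let $K_1$ be the same quantity for the partition reflected by $x\mapsto1-x$, and set
$$K:=\max(K_0,K_1).$$

*Hobby–Rice points* of $\mathcal S_n(\Delta)$ are points $0=x_0<x_1<\dots<x_{n+r+2}=1$ such that the function equal to $(-1)^i$ on $(x_i,x_{i+1})$ annihilates $\mathcal S_n(\Delta)$. Since splines form a weak Tchebycheff system, [3, Corollary 16] gives
$$\alpha^*(\mathcal S_n(\Delta))\le\min_i\,(x_{i+1}-x_i).\tag{3}$$

**Theorem 1** *Fix $\gamma\ge1$. As $n\to\infty$, uniformly over all partitions of mesh ratio at most $\gamma$,*
$$\alpha^*(\mathcal S_n(\Delta))=\frac{\pi^2+o(1)}{4K}.$$
*The right-hand side of (3) has the same asymptotics.*

Let $\mathcal E$ be the space of entire functions $f$, real on $\mathbb R$, for which $u\mapsto f(u^2/4)$ has exponential type at most $1$. Set $\mathcal E_p:=\mathcal E\cap L^p(0,\infty)$, with the norm of $L^p(0,\infty)$.

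**Theorem 2** *Fix $\gamma\ge1$, an integer $k\ge0$, and $1\le p\le q\le\infty$. As $n\to\infty$, uniformly over all partitions of mesh ratio at most $\gamma$,*
$$\sup_{0\ne s\in\mathcal S_n(\Delta)}\frac{\|s^{(k)}\|_q}{\|s\|_p}=\big(\kappa(k,p,q)+o(1)\big)K^{k+1/p-1/q},$$
*where*
$$\kappa(k,p,q):=\sup_{0\ne f\in\mathcal E_p}\frac{\|f^{(k)}\|_q}{\|f\|_p}<\infty.$$

For polynomials, limit relations of this kind are well known, see the survey of Gorbachev [8]. For splines, the usual estimate $\|s'\|_2\le Cn^2h^{-1}\|s\|_2$ treats each knot interval separately, as does the lower bound in (1). Takacs, Takacs [14] and Sande, Manni, Speleers [13] removed the factor $n^2$ on subspaces defined by many boundary conditions. For the full space, Chan, Evans [5] studied the $L^2$ constants numerically. We return to these in Example 2.

To prove the uniformity, it suffices to consider an arbitrary sequence of degrees $n\to\infty$ and partitions $\Delta=\Delta_n$ of mesh ratio at most $\gamma$. We fix such a sequence and pass freely to subsequences. Constants $c,C>0$ may depend on $\gamma$.

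Let $H_j:=1+\frac12+\dots+\frac1j$ and $L:=n+h^{-1}H_{\min(n,r+1)}$. As $jh\le t_j\le\gamma jh$ for $j\le r+1$, we have
$$cnL\le K_0,K_1\le2nL.\tag{4}$$
Moreover, $n/(\gamma(r+1))+H_{\min(n,r+1)}\le hL\le2n$. Hence
$$K_0h/n\to\infty,\qquad Kh\le4n^2.\tag{5}$$

## 3 The Limit Space

We use standard facts on functions of exponential type, see Boas [4]. An entire function $f$, real on $\mathbb R$, belongs to $\mathcal E$ if and only if
$$\limsup_{k\to\infty}\big(k!\,|f^{(k)}(0)|\big)^{1/k}\le1.\tag{6}$$
Equivalently, $|f(\xi)|\le C_\varepsilon\exp((2+\varepsilon)|\xi|^{1/2})$ for every $\varepsilon>0$. So $\mathcal E$ is preserved by real translations and by differentiation. It is also preserved by multiplication by a real rational function, provided the product is entire.

Let $f\in\mathcal E_1$. Bernstein's inequality in $L^1(\mathbb R)$, applied to $f(u^2/4)$, shows that $f'\in\mathcal E_1$. The odd function $G(u):=uf(u^2/4)$ has norm $4\|f\|_1$ in $L^1(\mathbb R)$, and its Fourier transform vanishes off $(-1,1)$. Fourier inversion gives
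$$|u\,f(u^2/4)|\le\frac4\pi\,e^{|\operatorname{Im}u|}\,\|f\|_1.$$
Consequently the elements of $\mathcal E_1$ tend to zero at $+\infty$, and the unit ball of $\mathcal E_1$ is compact for uniform convergence on $[0,\infty)$. Integrating $G$ against the boundedly convergent Fourier series of $\operatorname{sgn}\sin u$, we also obtain
$$\int_0^\infty f\sigma_0=0,\qquad\text{where }\ \sigma_0(\xi):=\operatorname{sgn}\sin(2\sqrt\xi).\tag{7}$$

Define $f_*\in\mathcal E_1$ by
$$f_*(u^2/4)=\frac{\sin u}{u(\pi^2-u^2)}.$$
This function is positive on $[0,\pi^2)$. Its sign is $\sigma_0$ on $(0,\pi^2/4)$ and $-\sigma_0$ beyond. By (7), exactly half of its norm lies on $[0,\pi^2/4]$.

**Proposition 3** *The function $\Psi(a):=R_a(\mathcal E_1)$ is continuous and strictly increasing, and $\Psi(\pi^2/4)=1/2$.*

The proof adapts two known arguments to the half-line. The location of the zeros follows an idea of Konyagin, see [11, Lemma 2]. The translation of a group of zeros is taken from Abreu, Speckbacher [1], in the form used by Gorbachev, Tikhonov [9] and in [2].

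*Proof* By compactness, $\Psi$ is Lipschitz and the supremum defining it is attained. Since an extremal function is nonzero almost everywhere, $\Psi$ is strictly increasing. In view of $f_*$, there is an $a\le\pi^2/4$ with $\Psi(a)=1/2$.

Let $f$ be extremal for this $a$. Choose $\ell>0$ so that the closure $N$ of $\{\xi\ge0:|f(\xi)|>\ell\}$ has measure $a$. This set is a finite union of nondegenerate compact intervals. It contains $0$, since otherwise translating $f$ to the left would give $\Psi(a)>1/2$. Let $\chi=1$ on $N$ and $\chi=-1$ on $(0,\infty)\setminus N$, and put $\sigma:=\chi\operatorname{sgn}f$. For $g\in\mathcal E_1$, the function $\varepsilon\mapsto\int|f+\varepsilon g|\chi$ is nonpositive and vanishes at $0$. Therefore
$$\int_0^\infty g\sigma=0,\qquad g\in\mathcal E_1.\tag{8}$$

Suppose that $N$ is not an interval. It then has at least three boundary points in $(0,\infty)$.

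We claim that all zeros of $f$ are positive. If not, then, as $f(0)\ne0$, $f$ is divisible by a polynomial $Q$ of degree one or two that is positive on $[0,\infty)$. Applying (8) to $g=f/Q$ shows that $N$ carries half of the norm of $g$, which is the most that a set of measure $a$ can carry. Hence $|g|$, like $|f|$, takes a single value at the positive boundary points of $N$. So $Q$ takes one value three times, which is impossible.

By Hadamard's theorem, $f(\xi)=f(0)\prod(1-\xi/z_i)$ with $z_i>0$. Thus $\log|f|$ is strictly concave on intervals free of zeros. Call the components of $(0,\infty)\setminus N$ *gaps*, and choose a bounded gap $(c,d)$. By concavity it contains a zero of $f$. Write $f=Qg$, where now the polynomial $Q$ has exactly the zeros of $f$ in $(c,d)$, with their multiplicities.

For small $\varepsilon>0$ put $f_\varepsilon(\xi):=Q(\xi-\varepsilon)g(\xi)\in\mathcal E_1$. Move the gap $(c,d)$ to the right by $\varepsilon$, and let $\chi_\varepsilon$ correspond to the resulting set, which still has measure $a$. Then
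$$J(\varepsilon):=\int_0^\infty|f_\varepsilon|\chi_\varepsilon\le0.$$
Let $\mu(y)$ be the jump of $\sigma$ at $y>0$. The product $\mu(y)f(y)$ equals $-2\ell$ at the left end of a gap, $2\ell$ at the right end, and $0$ elsewhere. The function $\chi_\varepsilon\operatorname{sgn}f_\varepsilon$ is obtained from $\sigma$ by moving the jumps in $[c,d]$ by $\varepsilon$. As $\int f_\varepsilon\sigma=0$ by (8),
$$
\begin{aligned}
J(\varepsilon)&=-\sum_{y\in[c,d]}\mu(y)\int_y^{y+\varepsilon}Q(\xi-\varepsilon)g(\xi)\,d\xi\\
&=\frac{\varepsilon^2}2\sum_{y\in[c,d]}\mu(y)\,(Q'g-Qg')(y)+O(\varepsilon^3).
\end{aligned}
$$
Since $g'/g$ is nonincreasing on $[c,d]$,
$$-\sum_{y\in[c,d]}\mu(y)(Qg')(y)=2\ell\Big(\frac{g'}g(c)-\frac{g'}g(d)\Big)\ge0.$$
Next, apply (8) to $(Q'g)'$ and integrate by parts. The jumps at zeros of $g$ contribute nothing. With $\lambda:=Q'/Q$ and $\lambda(\infty):=0$, we get
$$\sum_{y\in[c,d]}\mu(y)(Q'g)(y)=-|f(0)|\lambda(0)+2\ell\sum_{(c',d')}\big(\lambda(c')-\lambda(d')\big),$$
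where the last sum is over the other gaps, including the unbounded one. The right-hand side is positive, because $\lambda(0)<0$ and $\lambda$ decreases on each side of $(c,d)$. Thus $J(\varepsilon)>0$ for small $\varepsilon$, a contradiction.

Hence $N=[0,a]$, and we may assume $f>0$ there. If $a<\pi^2/4$, then $f\sigma_0>0$ just to the right of $a$, and (7) gives
$$\int_0^a|f|=-\int_a^\infty f\sigma_0<\int_a^\infty|f|.$$
This contradicts the choice of $f$. So $a=\pi^2/4$. □

## 4 Splines and Rational Functions

No condition on the mesh ratio is needed in this section. The first lemma starts from the fact, going back to Curry, Schoenberg [6], that a suitable Stieltjes transform of a spline is rational. The use of Blaschke products and contour integrals is suggested by Newman's treatment [12] of Müntz polynomials.

**Lemma 4** *Let $s_n$ be a spline of degree $n$ on $[0,b]$ with simple knots $0<\tau_1<\dots<\tau_l<b$, where $\tau_1:=b$ if $l=0$. Let $P_n$ be the polynomial equal to $s_n$ on $[0,\tau_1]$. Assume that*
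$$S\ge\frac{n+2}b+2\sum_{j=1}^l\Big(\frac1{\tau_j}-\frac1b\Big),\qquad nS\int_0^b\frac{|s_n(x)|\,dx}{(1+nSx)^2}\le A.\tag{9}$$
*Here $A$ is fixed, the other data depend on $n$, and $S\tau_1\to\infty$ as $n\to\infty$. Then a subsequence of $f_n(\xi):=P_n(\xi/(nS))$ converges locally uniformly in $\mathbb C$ to an element of $\mathcal E$.*

*Proof* By scaling we may take $A=1$ and $S=1$. Then $b\ge n+2$ and $\tau_1\to\infty$. Set
$$\rho(z):=(n+1)\int_0^bs_n(x)\Big(\frac z{z-x}\Big)^{n+2}dx,\qquad z\notin[0,b].$$
Repeated integration by parts on each knot interval gives
$$\rho(z)=-\sum_{k=0}^n(-1)^k\frac{(n-k)!}{n!}P_n^{(k)}(0)z^{k+1}+z^{n+2}\rho_1(z).$$
The function $\rho_1$ is rational, with at most simple poles at the $\tau_j$, a pole of order at most $n+1$ at $b$, and no other poles. If $c_k$ are the Taylor coefficients of $\rho$ at $0$, it follows that
$$|f_n^{(k)}(0)|\le|c_{k+1}|,\qquad k\ge0.\tag{10}$$

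If $\operatorname{Re}z\le-1/2$ and $x\ge0$, then $|z-x|^2\ge|z|^2+x$. For $n\ge2$, Bernoulli's inequality yields
$$\Big|\frac z{z-x}\Big|^{n+2}\le\Big(1+\frac{nx}{4|z|^2}\Big)^{-2}\le\frac{16|z|^4}{(1+nx)^2}.$$
Thus
$$|\rho(z)|\le24|z|^4,\qquad\operatorname{Re}z\le-1/2.\tag{11}$$

Let $\Gamma$ be the circle with diameter $[-1,b]$. We claim that
$$|\rho(z)(1-z/b)^{n+2}|\le C|z|^6,\qquad z\in\Gamma.\tag{12}$$
On $\Gamma$ we have $|z|\ge1$ and $|1-z/b|\le1+1/b$, while $(1+1/b)^{n+2}\le e$. So (11) covers the part where $\operatorname{Re}z\le-1/2$. On the rest of $\Gamma$,
$$|z|^2=(b-1)\operatorname{Re}z+b\ge n/2.$$
For such $z\ne b$ and $x\ge0$, put $\omega:=|z|\,|1-z/b|/|z-x|$. Then $\omega\le1+1/b$. This is clear if $\operatorname{Re}z\le0$, and otherwise it follows from
$$|z|\,|b-z|\le|z+1|\,|b-z|=(b+1)|\operatorname{Im}z|.$$
Considering $x\le2|z|$ and $x>2|z|$ separately, we also find $x\omega\le4|z|$. Hence $(1+nx)\omega\le10|z|^3$, and
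$$\omega^{n+2}\le100e\,|z|^6(1+nx)^{-2}.$$
This proves (12).

The map $\zeta(z):=(z+1)/(b-z)$ takes the interior of $\Gamma$ onto the right half-plane. Put $v_j(z):=\zeta(z)/\zeta(\tau_j)$. The function
$$\frac{\rho(z)(1-z/b)^{n+2}}{(z+2)^6}\prod_j\frac{1-v_j(z)}{1+v_j(z)}$$
is analytic on the closed disc. By (12), it is bounded by $C$ on $\Gamma$. The maximum principle gives, inside $\Gamma$,
$$|\rho(z)|\le\frac{C|z+2|^6}{|1-z/b|^{n+2}}\prod_j\Big|\frac{1+v_j(z)}{1-v_j(z)}\Big|,
\qquad |v_j(z)|\le\frac{|z+1|}{|1-z/b|}\Big(\frac1{\tau_j}-\frac1b\Big).\tag{13}$$

On $|z|=1/4$, (9) and (13) give $\sum|v_j|\le2/3$ and $|\rho|\le C$. By (10) and Cauchy's estimate, $|f_n(\xi)|\le Ce^{4|\xi|}$. So a subsequence converges locally uniformly to an entire function $f$.

Now fix $T\ge1$. For large $n$, the points with $|z|=T$ and $\operatorname{Re}z\ge-1/2$ lie inside $\Gamma$, and $\max_j|v_j(z)|\to0$ uniformly at these points. By (9) and (13), the logarithm of
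$$|1-z/b|^{-n-2}\prod_j\Big|\frac{1+v_j(z)}{1-v_j(z)}\Big|$$
is at most $T+1+o(1)$ there. Together with (11), this gives
$$\limsup_{n\to\infty}\max_{|z|=T}|\rho(z)|\le C(T+2)^6e^T.$$
Take $T=k+1$. Cauchy's estimate, (10), and $k!\le(k+1)^{k+1}e^{-k}$ yield $k!\,|f^{(k)}(0)|\le C(k+3)^6$. By (6), $f\in\mathcal E$. □

In the opposite direction, we construct splines converging to the Bessel functions
$$g_k(\xi):=\sum_{i=0}^\infty\frac{(-\xi)^i}{i!\,(i+k)!}=\xi^{-k/2}J_k(2\sqrt\xi).$$

**Lemma 5** *Let the list $\tau_1,\dots,\tau_l$ consist of distinct interior knots of $\Delta$ and any number of copies of $1$. Let $0\le\theta_j<1$, and set*
$$S:=\sum_j\frac{1+\theta_j}{\tau_j},\qquad W:=\sum_j\frac{1+\theta_j}{1-\theta_j}.$$
*All these data may depend on $n$. Assume that $W\le n-\sqrt n$ and $S\min_j\tau_j\to\infty$. Then for each integer $k\ge1$ there are $s_n\in\mathcal S_n(\Delta)$ such that $s_n(\xi/(nS))\to g_k(\xi)$ locally uniformly on $[0,\infty)$, and*
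$$|s_n(\xi/(nS))|\le C_k(1+\xi)^{-k/2},\qquad0\le\xi\le nS.\tag{14}$$

*Proof* Put
$$\Omega(z):=\prod_j\frac{\tau_j+\theta_jz}{\tau_j-z},\qquad\Phi(z):=\Big(1-\frac xz\Big)^n\Omega(z).$$
For $x\in(0,1)$ different from the knots, define
$$s_n(x):=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}\frac{\Phi(z)}{(Sz)^k}\,\frac{dz}z.\tag{15}$$
This is minus the sum of the residues at the poles to the right of $x$. An interior knot $\tau_j$ contributes a multiple of $(\tau_j-x)_+^n$, and the pole at $1$ contributes a polynomial of degree at most $n$. So $s_n\in\mathcal S_n(\Delta)$.

Dilate the variables so that $S=1$, and write $x=\xi/n$. Then every $\tau_j\ge1$. Let $\Omega(z)=\sum a_iz^i$ near $0$. The $j$th factor of $\Omega$ is majorized coefficientwise by $(1-(1+\theta_j)z/\tau_j)^{-1}$, and the product of these by $(1-z)^{-1}$. Thus $0\le a_i\le1$. Also $\Omega(z)\to e^z$ locally uniformly, so $a_i\to1/i!$. For $x<1$ the only pole to the left of $x$ is $0$, and therefore
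$$s_n(\xi/n)=\sum_{i=0}^n\binom ni\Big(-\frac\xi n\Big)^ia_{k+i}.$$
This proves the convergence, and also (14) for $\xi\le1$.

For $\xi>1$ we need two estimates:
$$|\Omega(z)|\le\Big(\frac{|z|}{|\operatorname{Im}z|}\Big)^W,\qquad z\notin\mathbb R,\tag{16}$$
$$|\Omega(z)|\le e^{2\operatorname{Re}z},\qquad0\le\operatorname{Re}z\le|\operatorname{Im}z|.\tag{17}$$
Consider one factor $(\tau+\theta z)/(\tau-z)$, and put $w:=(1+\theta)/(1-\theta)\ge1$. The factor maps the line $\operatorname{Re}z=\beta\operatorname{Im}z$ into the circle with center $(1+iw\beta)/(1+w)$ and radius $w\sqrt{1+\beta^2}/(1+w)$. By concavity of the square root and Bernoulli's inequality, its modulus on that line is at most
$$\frac{\sqrt{1+w^2\beta^2}+w\sqrt{1+\beta^2}}{1+w}\le\sqrt{1+w\beta^2}\le(1+\beta^2)^{w/2}.$$
This gives (16). In the region of (17) we have $|\tau-z|^2\ge\tau^2/2$, so
$$\Big|\frac{\tau+\theta z}{\tau-z}\Big|^2\le1+\frac{2(1+\theta)\tau\operatorname{Re}z}{|\tau-z|^2}\le1+\frac{4(1+\theta)}\tau\operatorname{Re}z.$$
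Multiplying these inequalities gives (17).

On the line $\operatorname{Re}z=x$ we have $|1-x/z|=|\operatorname{Im}z|/|z|$. By (16),
$$|\Phi(z)|\le\big(|\operatorname{Im}z|/|z|\big)^{\sqrt n}\le1.\tag{18}$$
Set $Y:=\sqrt\xi/4$. If $x\ge Y$, then (15) and (18) give $|s_n(x)|\le Cx^{-k}\le CY^{-k}$, as required.

If $x<Y$, replace the segment from $x+ix$ to $x+iY$ by the broken line through $Y+iY$, and do the same symmetrically in the lower half-plane. No pole is crossed. On the broken line, $a:=\operatorname{Re}z\ge x$ and $|z|^2\le\xi/8$. Hence $|1-x/z|^2\le1-ax/|z|^2$, and (17) gives
$$|\Phi(z)|\le\exp\Big(-\frac{\xi a}{2|z|^2}+2a\Big)\le\exp\Big(-\frac{\xi a}{4|z|^2}\Big).$$

It remains to bound $\int|\Phi(z)|\,|z|^{-k-1}|dz|$ over the upper half of the path. The horizontal segment and the vertical ray above it each contribute at most $Y^{-k}$. The diagonal segment contributes at most
$$\int_0^\infty e^{-\xi/(8a)}a^{-k-1}\,da=(k-1)!\,(8/\xi)^k.$$
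By (18), the segment from $x$ to $x+ix$ contributes at most
$$2^{-\sqrt n/2}x^{-k}=2^{-\sqrt n/2}n^k\xi^{-k}\le C_k\xi^{-k}.$$
This proves (14). □

## 5 Lower and Upper Bounds

We return to partitions of mesh ratio at most $\gamma$. For these, the parameters $S$ in Lemmas 4 and 5 can be chosen to agree asymptotically.

For $s\in\mathcal S_n(\Delta)$, put
$$A_s(x):=K\int_0^1\frac{|s(y)|\,dy}{(1+K|y-x|)^2}.$$
By Young's inequality,
$$\|A_s\|_q\le2K^{1/p-1/q}\|s\|_p,\qquad1\le p\le q\le\infty.\tag{19}$$

**Proposition 6** *Let $s_n\in\mathcal S_n(\Delta)$ and $y_n\in[0,1]$, and assume that $A_{s_n}(y_n)$ is bounded. Set $f_n(\xi):=s_n(y_n+\xi/K)$.*

(i) *If $y_n=0$, then a subsequence of $f_n$ converges on $[0,\infty)$ to an element of $\mathcal E$.*

(ii) *If $K\min(y_n,1-y_n)\to\infty$, then a subsequence of $f_n$ converges on $\mathbb R$ to a constant.*

*In both cases the convergence is locally uniform, together with the derivatives of each fixed order.*

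*Proof* (i) Restrict $s_n$ to $[0,b]$ with $b=t_m$. Since $K_0/n\ge2m/b$, the lower bound for $S$ in (9) is
$$\frac{K_0}n+\frac{n+2-2m}b\le\Big(1+\frac3{2m}\Big)\frac Kn.$$
Apply Lemma 4 with $S$ equal to the right-hand side. We have $nS/K\to1$, and $St_1\to\infty$ by (5). The assertion follows.

(ii) By reflection, assume $y_n\le1/2$. There is at most one interior knot $t$ within $h/8$ of $y_n$. If there is none, let $\tilde s_n=s_n$. Otherwise define $\tilde s_n$ on $[t-h,1]$ by continuing to the left the polynomial piece that starts at $t$, so that
$$s_n(y)-\tilde s_n(y)=\eta\,(t-y)_+^n.$$
A monic polynomial of degree $n$ has $L^1$-norm at least $4^{-n}h^{n+1}$ on an interval of length $h$ (the Korkin–Zolotarev theorem, see [7, Chap. 3]). Applying this on both sides of $t$ and using (5), we get
$$|\eta|\le\frac{4^n}{h^{n+1}}\int_{t-h}^{t+h}|s_n|\le\Big(\frac4h\Big)^n\frac{(1+2Kh)^2}{Kh}A_{s_n}(y_n)=O\big(n^2(4/h)^n\big).$$
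For $y\ge y_n-h/16$ we have $(t-y)_+\le3h/16$. So for each fixed $k\ge0$, uniformly for such $y$,
$$K^{-k}|(s_n-\tilde s_n)^{(k)}(y)|=O\big(n^{k+2}(3/4)^n\big).\tag{20}$$

The function $\tilde s_n$ is a single polynomial on $[y_n-h/16,y_n+h/8]\cap[0,1]$. Consider $\tilde s_n(y_n+\cdot)$ on $[0,b]$, with $b=\min(1/2,nh)$. It has at most $\min(n,r)$ knots there, and the $j$th is at least $jh/8$. By (4) and (20), condition (9) holds with $S=C_1K/n$, for a suitable constant $C_1\ge1$ and a fixed $A$. Also $S\tau_1\ge Sh/8\to\infty$.

Since $Kh\to\infty$ and $Ky_n\to\infty$, Lemma 4 and (20) show that a subsequence of $f_n$ converges in the required sense on all of $\mathbb R$. The limit $f$ is entire of order at most $1/2$. By Fatou's lemma,
$$\int_{\mathbb R}\frac{|f(\xi)|}{(1+|\xi|)^2}\,d\xi<\infty.$$
A primitive of $f$ thus has exponential type zero and is $O(1+\xi^2)$ on $\mathbb R$. Such a function is a polynomial, see [4, Chap. 6]. The convergence of the integral now forces $f$ to be constant. □

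**Corollary 7** *Fix $\varepsilon>0$, $k\ge1$ and $1\le p<\infty$. There is a $T$ such that, for all large $n$, all $s\in\mathcal S_n(\Delta)$ and all $x\in[T/K,1-T/K]$,*
$$|s^{(k)}(x)|\le\varepsilon K^kA_s(x),\qquad|s(x)|\le\varepsilon K^{1/p}\|s\|_p.$$

*Proof* Otherwise one of the inequalities fails for a sequence $s_n,y_n$ with $K\min(y_n,1-y_n)\to\infty$. For the first, normalize by $A_{s_n}(y_n)=1$. Proposition 6(ii) then gives a constant whose $k$th derivative is nonzero. For the second, normalize by $K^{1/p}\|s_n\|_p=1$. Then $A_{s_n}\le2$ by (19), and we obtain a nonzero constant in $L^p(\mathbb R)$. Both are impossible. □

**Proposition 8** *Let $1\le p\le\infty$ and $f\in\mathcal E_p$. There are $s_n\in\mathcal S_n(\Delta)$ such that $f_n(\xi):=s_n(\xi/K_0)$, extended by zero for $\xi>K_0$, converges to $f$ locally uniformly on $[0,\infty)$, and*
$$\limsup_{n\to\infty}\|f_n\|_p\le\|f\|_p.$$
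*In particular, if $p=1$, then $f_n\to f$ in $L^1(0,\infty)$.*

*Proof* For large $n$, put $\delta:=1/\ln n$ and $j_0:=\min(r,\lfloor\delta^2n\rfloor)$. In Lemma 5 take the knots $t_1,\dots,t_{j_0}$ with $\theta_j=1-2\delta$, and $\lfloor(1-2\delta)n\rfloor$ copies of $1$ with $\theta_j=0$. Then
$$W\le\frac{j_0}\delta+(1-2\delta)n\le n-\sqrt n,\qquad S=(2-2\delta)\sum_{j\le j_0}\frac1{t_j}+\lfloor(1-2\delta)n\rfloor.$$
We claim that $S\sim K_0/n$. It suffices to show that
$$2\sum_{j_0<j\le m}\frac1{t_j}=n+o(K_0/n).$$
If $r\le\delta^2n$, every $t_j$ in this sum equals $1$, and the claim is clear. Otherwise we use $1\le1/t_j\le1+1/(jh)$. The left-hand side is then $n+o(n)+O(h^{-1}\ln\ln n)$, while $K_0/n\ge ch^{-1}\ln n$ by (4). This proves the claim. By (5), the hypotheses of Lemma 5 hold.

It follows from (14) that each $g_k$, $k\ge5$, is a limit of rescaled splines both in $L^1(0,\infty)$ and in $L^\infty(0,\infty)$. The proposition therefore holds for $f\in\mathcal D:=\operatorname{span}\{g_k:k\ge5\}$.

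Now let $f\in\mathcal E_p$. The function $F(u):=f(u^2/4)$ belongs to $L^p(\mathbb R)$ and is therefore bounded. Let $\psi$ be the Fourier transform of an even probability density in $C_c^\infty(-1,1)$, so that $|\psi|\le\psi(0)=1$ on $\mathbb R$. Define
$$f^\varepsilon(u^2/4):=F((1-\varepsilon)u)\,\psi(\varepsilon u).$$
Then $f^\varepsilon\to f$ locally uniformly as $\varepsilon\to0$, and $\|f^\varepsilon\|_p\le(1-\varepsilon)^{-2/p}\|f\|_p$. By the Paley–Wiener theorem,
$$f^\varepsilon(u^2/4)=\int_{-1}^1\varphi(v)\cos uv\,dv$$
for an even $\varphi\in C_c^\infty(-1,1)$. By Poisson's integral for $J_k$, the function $g_k$ has the same representation with a positive multiple of $(1-v^2)^{k-1/2}$ in place of $\varphi$.

Approximate $\varphi(v)(1-v^2)^{-9/2}$ in $C^4[-1,1]$ by polynomials in $1-v^2$. Four integrations by parts show that the corresponding $g\in\mathcal D$ make
$$\sup_{\xi\ge0}\,(1+\xi)^2|g(\xi)-f^\varepsilon(\xi)|$$
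arbitrarily small. A diagonal argument completes the proof. □

*Proof of Theorem 1* By reflection, assume $K=K_0$. We show that for every $a>0$,
$$R_{a/K}(\mathcal S_n(\Delta))\to\Psi(a).\tag{21}$$
By Proposition 8 with $p=1$, the lower limit is at least $\Psi(a)$.

Conversely, let $s_n\in\mathcal S_n(\Delta)$ satisfy $K\|s_n\|_1=1$. Apply Proposition 6(i) at both endpoints. Along a subsequence, $s_n(\xi/K)$ and $s_n(1-\xi/K)$ converge to functions $f_0,f_1\in\mathcal E_1$ with $\|f_0\|_1+\|f_1\|_1\le1$. Given $\varepsilon>0$, choose $T$ as in Corollary 7 with $p=1$, and split $[0,1]$ at $T/K$ and $1-T/K$. This gives
$$K\,|||s_n|||_{a/K}\le|||f_0|||_a+|||f_1|||_a+\varepsilon a+o(1)\le\Psi(a)+\varepsilon a+o(1),$$
and (21) follows.

By Proposition 3, the limit in (21) is less than $1/2$ for $a<\pi^2/4$, and greater than $1/2$ for $a>\pi^2/4$. Hence $K\alpha^*(\mathcal S_n(\Delta))\to\pi^2/4$.

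In view of (3), it remains to prove that the first Hobby–Rice point satisfies $\limsup Kx_1\le\pi^2/4$. If not, then $Kx_1\ge a$ along a subsequence, for some $a\in(\pi^2/4,\pi^2)$. The defining property of the Hobby–Rice points gives
$$\int_0^{a/K}s\le\int_{a/K}^1|s|,\qquad s\in\mathcal S_n(\Delta).$$
By Proposition 8, $\int_0^af_*\le\int_a^\infty|f_*|$. But $f_*$ is positive on $[0,a]$ and has more than half of its norm there, a contradiction. □

*Proof of Theorem 2* The case $k=0$, $p=q$ is trivial, and we exclude it. Again assume $K=K_0$. For the functions in Proposition 8, $f_n^{(k)}\to f^{(k)}$ in the sense of distributions on $(0,\infty)$. Hence $\liminf\|f_n^{(k)}\|_q\ge\|f^{(k)}\|_q$, which gives the lower estimate. Taking $r=0$, where $K\sim n^2$, and using the classical Markov and Nikolskii inequalities for polynomials [7, 10], we also see that $\kappa:=\kappa(k,p,q)$ is finite.

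For the upper estimate, let $K^{1/p}\|s_n\|_p=1$. By (19) and Proposition 6(i), we obtain endpoint limits $f_0,f_1\in\mathcal E_p$ as before. The pair $(\|f_0\|_p,\|f_1\|_p)$ has $\ell_p$-norm at most $1$, and hence $\ell_q$-norm at most $1$. So for fixed $T$ and $I:=[T/K,1-T/K]$,
$$\limsup K^{1/q-k}\|s_n^{(k)}\|_{L^q([0,1]\setminus I)}\le\kappa.$$
Given $\varepsilon>0$, choose $T$ by Corollary 7. If $k\ge1$, its first inequality and (19) give
$$K^{1/q-k}\|s_n^{(k)}\|_{L^q(I)}\le2\varepsilon.$$
If $k=0$ and $p<q$, its second inequality gives $K^{1/q}\|s_n\|_{L^q(I)}\le\varepsilon^{1-p/q}$. As $\varepsilon$ is arbitrary, the theorem follows. □

## 6 Examples

**Example 1** (Equally spaced knots) Here
$$K=2n\big((r+1)H_{\min(r,m)}+(m-r)_+\big),\qquad H_0:=0.$$
If $r\le n/\ln^2n$, then both $K$ and $n(n+2r\ln n)$ are asymptotic to $n^2$. Otherwise $H_{\min(r,m)}\sim\ln n$ and $2(m-r)_+=n+O(r)$. Thus
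$$K\sim n(n+2r\ln n)$$
uniformly in $r$, which proves (2). The knots begin to affect the leading term when $r$ is of order $n/\ln n$.

For bounded $n$, both sides of (1) are of order $1/(r+1)$. Combining this with (2), we obtain absolute constants $c,C>0$ such that
$$\frac c{n(n+r\ln(n+1))}\le\alpha^*(\mathcal S_{n,r})\le\frac C{n(n+r\ln(n+1))}$$
for all $n\ge1$ and $r\ge0$.

**Example 2** (Markov and Nikolskii constants) Since $r=0$ is allowed in Theorem 2, known results for polynomials determine $\kappa$. V. A. Markov's inequality gives $\kappa(k,\infty,\infty)=2^k/(2k-1)!!$. Expansion in Legendre polynomials gives $\kappa(0,2,\infty)=1$. Hille, Szegő, Tamarkin [10] showed that the $L^2[-1,1]$ Markov constant is asymptotic to $n^2/\pi$, whence $\kappa(1,2,2)=2/\pi$. Therefore, with suprema over $0\ne s\in\mathcal S_{n,r}$, as $n\to\infty$ and uniformly in $r$,
$$\sup\frac{\|s'\|_\infty}{\|s\|_\infty}\sim2n(n+2r\ln n),\qquad\sup\frac{\|s\|_\infty^2}{\|s\|_2^2}\sim n(n+2r\ln n),$$
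$$\sup\frac{\|s'\|_2}{\|s\|_2}\sim\frac2\pi\,n(n+2r\ln n).$$
For $r\ge cn$, the last constant is $(4/\pi+o(1))\,n\ln n/h$. The computations in [5] suggested the order $n/h$ in this range. The logarithm cannot in fact be removed.

**Example 3** (Smoothly distributed knots) Let $t_j=\phi(j/(r+1))$, where $\phi$ is a fixed $C^1$ map of $[0,1]$ onto itself with $\phi'>0$. The mesh ratio is bounded. For any fixed $\delta>0$, the knots with $\delta r<j\le r$ contribute $O(r)$ to $\sum1/t_j$. The computation of Example 1 therefore gives, as $n\to\infty$ and uniformly in $r$,
$$\alpha^*(\mathcal S_n(\Delta))\sim\frac{\pi^2}{4n(n+2\beta r\ln n)},\qquad\beta:=\frac1{\min(\phi'(0),\phi'(1))}.$$
Only the density of the knots at the endpoints enters this formula.

**Example 4** (A knot close to an endpoint) Some restriction on the partition is needed in Theorem 1. Take $r=1$ and $t_1=n^{-2}$, so that $K\sim2n^3$. The spline $(t_1-x)_+^n$ has half of its norm on an interval of length
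$$t_1\big(1-2^{-1/(n+1)}\big)\le\frac{\ln2}{n^3}.$$
Hence $\limsup K\alpha^*(\mathcal S_n(\Delta))\le2\ln2<\pi^2/4$.

**Remark** The compactness arguments above give no rate of convergence. We also do not know whether equality holds in (3) for $\mathcal S_{n,r}$ for all $n$ and $r$.
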